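\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem*{problem}{Decision Problem}

\newcommand{\NSPACE}{\mathrm{NSPACE}}
\newcommand{\DSPACE}{\mathrm{DSPACE}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\Susp}{\mathrm{Susp}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}

\title{The Exact Complexity of Verifying Equilibria in\\ Explicit Concurrent Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium analysis asks how hard it is to find and to check stable behavior in multi-agent systems, and its answers depend on how a system is written down. In the explicit model, each agent has a reachability goal and at least two actions, and the transition tables of the system and of the strategies list every joint action. Rajasekaran and Vardi placed the verification of pure Nash equilibria in this model in PSPACE. They proved a matching lower bound for turn-based systems and left the concurrent case open. We show that the concurrent problem is $\NSPACE(\log^2N)$-complete under logspace reductions, where $N$ is the input length. It is therefore not PSPACE-hard under these reductions. We then determine its space complexity up to an additive logarithmic term. For machines with a binary work tape, and with the tables written in binary, the nondeterministic space needed to refute an equilibrium is $\frac14\log^2N-\log N\log\log N\pm O(\log N)$, unconditionally. The problem can be solved in time $O(N^{\frac14\log N})$ on a random-access machine, and the constant $\frac14$ is optimal under the Strong Exponential Time Hypothesis. Finally, we show that realizability in the explicit model remains in PTIME when agents observe only states.
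\end{abstract}

\section{Introduction}\label{sec:intro}

A protocol for self-interested agents is useful only if the agents have no reason to abandon it. Equilibrium analysis turns this requirement into two algorithmic questions. \emph{Realizability} asks whether a system has a Nash equilibrium with a prescribed outcome, and \emph{verification} asks whether given strategies, one finite-state program per agent, form such an equilibrium.

When agents move concurrently, the complexity of these questions is tied to the representation of the input. A table that lists the joint actions of $k$ agents has at least $2^k$ rows, so a polynomial-time reduction can create only logarithmically many agents. Lower bounds have accordingly been proved in models that avoid such tables, including iterated Boolean games~\cite{GHW15}, turn-based games~\cite{BBMU15}, and systems with bounded channels or bounded concurrency~\cite{RV22,RV26b}. Rajasekaran and Vardi~\cite{RV26a} point out that these bounds need not apply to fully tabulated systems, and they call the discrepancy the \emph{model gap}.

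Their paper compares the fully tabulated \emph{explicit model} with a model based on circuits. Realizability is PTIME-complete in the first and EXPTIME-complete in the second, and circuit-based verification is PSPACE-complete. The fourth case, explicit verification, is left unresolved. It is shown to be in PSPACE, but hardness is obtained only for turn-based systems \cite[Theorems 5.1 and 5.3]{RV26a}. The authors single out the absence of reductions that use few agents as a major open issue. They also ask whether the NP-hardness of realizability in~\cite{BBMU15}, where agents see states but not actions, survives in the explicit model.

This paper answers both questions. Our main result is that explicit verification is $\NSPACE(\log^2N)$-complete under logspace reductions, and $\DSPACE(\log^2N)$-complete when all agents are required to meet their goals (Theorem~\ref{thm:complete}). Two global states and two actions per agent suffice for hardness. It follows that no logspace reduction establishes PSPACE-hardness.

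The analysis can be carried much further than the complexity class. For the binary encoding and the binary-tape machines fixed in Section~\ref{sec:strategies}, we prove that the nondeterministic space needed to refute an equilibrium is
\[
\tfrac14\log^2N-\log N\log\log N\pm O(\log N),
\]
with no complexity assumption (Theorem~\ref{thm:space}). Under the Strong Exponential Time Hypothesis, the same constant $\frac14$ is optimal in the running time $O(N^{\frac14\log N})$ (Theorem~\ref{thm:time}). We also classify the problem when the number of agents and the number of memory bits per agent are bounded by fractional powers of $\log N$ (Theorem~\ref{thm:multi}). As for the second question, realizability with state-based strategies is in PTIME in the explicit model (Theorem~\ref{thm:real}).

The closest earlier work concerns the intersection of deterministic finite automata. Kozen~\cite{Koz77} proved its nonemptiness problem PSPACE-complete. Lange and Rossmanith~\cite{LR92} showed that allowing $g(n)$ automata gives a problem complete for $\NSPACE(g(n)\log n)$. Kasai and Iwata~\cite{KI85} and Wehar~\cite{Weh14,Weh25} studied the problem on machines with restricted work alphabets and obtained unconditional space lower bounds. The idea of dividing a work tape among automata comes from this literature. Indeed, $\NSPACE(\log^2N)$-hardness alone could be derived from~\cite{LR92} by having a deviating agent spell out the common word. Our simulation does two further things. It runs without a deviating agent when the machine is deterministic, and its size is optimal up to a constant factor for the number of bits it stores. The second property is what makes an additive space bound possible. We also use Sipser's backward search~\cite{Sip80}, Seiferas's recursive padding~\cite{Sei77}, the splitting of variables from~\cite{Wil05} (see~\cite{Weh16} for automata), and the suspect game of~\cite{BBMU15}.

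Sections~\ref{sec:model} and~\ref{sec:strategies} give the definitions. Sections~\ref{sec:ver} and~\ref{sec:real} state the results on verification and realizability, explain the ideas behind them, and discuss what they say about the model gap. The full constructions and proofs are collected in Section~\ref{sec:proofs}.

\section{The Explicit Model}\label{sec:model}

We use the model of~\cite{RV26a} without change. All logarithms are to base two.

\begin{defi}[Explicit System]
An \emph{explicit system} $\mathbb G=\langle V,v_0,\Omega,A,G,\tau\rangle$ consists of
{\bf (1)} a finite set $V$ of global states with an initial state $v_0$;
{\bf (2)} a set $\Omega=\{0,\dots,k-1\}$ of $k\ge1$ agents;
{\bf (3)} finite action sets $A_i$ with $|A_i|\ge2$, whose product $D=\prod_iA_i$ is the set of \emph{decisions};
{\bf (4)} reachability goals $G_i\subseteq V$; and
{\bf (5)} a transition function $\tau:V\times D\to V$, given as a table with $|V||D|$ rows.
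\end{defi}

In each round the agents act simultaneously, and the resulting decision $d$ takes the system from $v$ to $\tau(v,d)$. Agent $i$ meets its goal if some state of the resulting infinite trace lies in $G_i$. We write $d_i$ for the action of Agent $i$ in $d$, and $d[j\mapsto a]$ for $d$ with the action of Agent $j$ replaced by $a$.

\section{Strategies, Equilibria and Complexity Measures}\label{sec:strategies}

A \emph{strategy} for Agent $i$ is a function $\pi_i:D^*\to A_i$. A \emph{profile} $\pi$ has one strategy per agent and determines a single trace from $v_0$, its \emph{primary trace}.

\begin{defi}[Explicit Transducer]
An \emph{explicit transducer} $\langle S_i,s^i_0,D,\gamma^i,O_i\rangle$ has a finite set $S_i$ of states, an initial state $s_0^i$, a transition table $\gamma^i:S_i\times D\to S_i$ with $|S_i||D|$ rows, and an output function $O_i:S_i\to A_i$. It represents the strategy that maps a history to the output of the state reached on that history.
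\end{defi}

\begin{defi}[$W$-NE~\cite{RV21}]
Let $W\subseteq\Omega$. A profile is a \emph{$W$-Nash equilibrium} ($W$-NE) if exactly the agents in $W$ meet their goals on its primary trace, and no agent outside $W$ can meet its goal by changing its own strategy alone.
\end{defi}

\begin{problem}[Verification]
Given an explicit system, a set $W\subseteq\Omega$, and an explicit transducer for each agent, is the profile a $W$-NE?
\end{problem}

\begin{problem}[Realizability]
Given an explicit system and a set $W\subseteq\Omega$, does a $W$-NE exist?
\end{problem}

\subsection{Input Length}

For a nonempty finite set $X$, put $\|X\|=\max(1,\lceil\log|X|\rceil)$. States and actions are numbered from $0$. A verification instance begins with a self-delimiting header that gives $k$, the sizes of the sets, the initial states and $W$. The goals follow as bit vectors. Each table is then written as the list of its entries in lexicographic row order, with $\|X\|$ bits for an entry from $X$. The length $N$ of the instance is at least
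\begin{equation}\label{eq:length}
|D|\Bigl(|V|\,\|V\|+\sum_{i\in\Omega}|S_i|\,\|S_i\|\Bigr)
\end{equation}
and at most an absolute constant times this quantity. Malformed strings can be recognized in logarithmic space and count as no-instances.

Only the second-order term in our space bounds depends on these details. Adding row labels, for example, multiplies $N$ by $O(\log N)$ and changes $\log^2N$ by $O(\log N\log\log N)$.

\subsection{Machines}

Constant factors in space bounds have meaning only once the work alphabet is fixed.

\begin{defi}[Binary Machine]
A \emph{binary machine} has a read-only binary input with endmarkers and one one-way infinite work tape over $\{0,1\}$, initially all $0$. Both heads start at the left end. The transition function $\delta$ takes the state, the two scanned symbols and a \emph{choice bit}. It returns a new state, a bit to write, and a move in $\{-1,0,1\}$ for each head. The machine is \emph{deterministic} if $\delta$ ignores the choice bit. A run stops in an accepting or rejecting state, and it rejects if a head leaves its tape. The machine \emph{uses $s$ cells} on an input if all its runs stay within the first $s$ work cells.
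\end{defi}

An ordinary Turing machine can be converted to a binary machine at a constant-factor cost in space. If most of its storage is already binary, the cost is additive.

\begin{obs}\label{obs:scratch}
Suppose that a machine uses $s$ cells of a binary main tape and $O(t)$ cells of further scratch tapes, where $t$ is computable from the input in space $O(t)$. Then an equivalent binary machine uses $s+O(t)$ cells. Determinism and halting are preserved, and the overhead does not depend on the number of control states.
\end{obs}

\begin{proof}
Encode the scratch tapes and their heads as one block of $O(t)$ bits, using fixed-length codewords and reserved codewords for the two ends. Lay out this block at the start, and keep it inserted just to the right of the scanned main cell. When the main head moves, shift the block by one position and carry one main bit across it in the finite control.
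\end{proof}

We use three classical facts for space-constructible $s(n)\ge\log n$. The class $\NSPACE(s)$ is closed under complement~\cite{Imm88,Sze88}. It is contained in $\DSPACE(s^2)$~\cite{Sav70}. Finally, $\DSPACE(s')\subsetneq\DSPACE(s)$ whenever $s'=o(s)$~\cite{SHL65}. Completeness always refers to logspace many-one reductions.

The Exponential Time Hypothesis (ETH) rules out time $2^{o(n)}$ for 3-SAT on $n$ variables. The Strong Exponential Time Hypothesis (SETH) states that for every $\varepsilon>0$ there is a $q$ for which $q$-SAT cannot be solved in time $O(2^{(1-\varepsilon)n})$~\cite{IP01}. Running times refer to deterministic random-access machines.

\section{The Complexity of Verification}\label{sec:ver}

Throughout this section we write
\[
f(N)=\tfrac14\log^2N-\log N\log\log N.
\]

\subsection{Upper Bound}\label{sec:upper}

A \emph{configuration} of an instance is an element of $V\times S_0\times\dots\times S_{k-1}$. It can be stored as $k+1$ fields of total width
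\[
B=\|V\|+\sum_{i\in\Omega}\|S_i\|.
\]
The tables limit $B$ in two ways. There are at most $\log N$ agents, and with $k$ agents each transducer has at most $N/2^k$ states. The transducers therefore hold at most $k(\log N-k)$ bits of information, a quantity that peaks at $\frac14\log^2N$. A more careful count gives the next term.

\begin{lem}\label{lem:size}
Every instance satisfies $N\ge\frac14B\,4^{\sqrt B}$. Consequently, $B\le f(N)+O(\log N)$.
\end{lem}

As in~\cite{RV26a}, verification amounts to reachability queries on configurations. A profitable deviation can be guessed one action at a time. Showing that the primary trace \emph{never} meets a goal takes more care, since a step counter or a second stored configuration would double the space. We instead search backward from the goal, following Sipser~\cite{Sip80}, and modify a single configuration in place.

\begin{lem}\label{lem:alg}
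The no-instances of verification are accepted by a binary machine that uses $B+O(\log N)$ cells. The instances with $W=\Omega$ are decided by a deterministic binary machine within the same bound. All instances can be decided in time $2^BN^{O(1)}$.
\end{lem}

Both lemmas are proved in Section~\ref{sec:proofupper}. Together with closure under complement, they replace the PSPACE bound of~\cite{RV26a} by the following.

\begin{thm}\label{thm:upper}
Explicit $W$-NE verification is in $\NSPACE(\log^2N)$. Its restriction to $W=\Omega$ is in $\DSPACE(\log^2N)$.
\end{thm}

\subsection{Lower Bound}\label{sec:lower}

For the lower bound we arrange the agents as a circulating memory. Each of $r$ agents repeats the actions of its predecessor with a delay of $b$ rounds, which takes exactly $2^b$ states. A controller closes the ring. The bits of a work tape travel around the ring, and the controller performs a step of the machine whenever the scanned bit passes by. One further agent supplies the choice bits, and another announces acceptance.

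\begin{lem}\label{lem:ring}
Let $M$ be a binary machine with state set $Q$, let $x$ have length $n\ge1$, and let $r,b\ge1$ be integers. Put $p=rb+1$ and $m=|Q|np^2$. There are verification instances $I_\emptyset(M,x,r,b)$ with $W=\emptyset$ and $I_\Omega(M,x,r,b)$ with $W=\Omega$, each with two global states, $r+3$ agents and two actions per agent, such that:
\begin{enumerate}
\item $I_\emptyset$ is a no-instance iff $M$ has an accepting run on $x$ within the first $p$ cells.
\item If $M$ is deterministic, then $I_\Omega$ is a yes-instance iff $M$ has such a run.
\item Both instances have length $\Theta\bigl(2^r(rb\,2^b+m\log m)\bigr)$. A single algorithm writes them, given $M,x,r,b$, in space $O(r+b+\log(n|Q|))$. The implicit constants are absolute.
\end{enumerate}
\end{lem}

When $r$ and $b$ are of order $\log n$, the instance has polynomial length and the ring holds a tape of order $\log^2n$ cells. This gives our main theorem, proved with the lemma in Section~\ref{sec:proofring}.

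\begin{thm}\label{thm:complete}
Explicit $W$-NE verification is $\NSPACE(\log^2N)$-complete, and so is its restriction to $W=\emptyset$. Its restriction to $W=\Omega$ is $\DSPACE(\log^2N)$-complete. The lower bounds hold for systems with two global states and two actions per agent.
\end{thm}

\subsection{Exact Space and Time}\label{sec:exact}

Take $r=b$ in Lemma~\ref{lem:ring}, with $m$ polynomial in $r$. The ring then stores $r^2$ bits in an instance of length $\Theta(r^24^r)$. By Lemma~\ref{lem:size}, this length is optimal up to a constant factor. An algorithm that saved a large multiple of $\log N$ cells would thus allow a machine to simulate itself on a longer input without using more space. Repeating this, as in the recursive padding of Seiferas~\cite{Sei77}, leads to a contradiction.

\begin{thm}\label{thm:space}
There is a constant $\kappa$ for which the following hold, where each space bound is required for all sufficiently large $N$.
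\begin{enumerate}
\item The no-instances of explicit $W$-NE verification are accepted by a nondeterministic binary machine using $f(N)+\kappa\log N$ cells, and by none using $f(N)-\kappa\log N$ cells.
\item The instances with $W=\Omega$ are decided by a deterministic binary machine using $f(N)+\kappa\log N$ cells, and by none using $f(N)-\kappa\log N$ cells.
\end{enumerate}
The lower bounds hold for systems with two global states and two actions per agent.
\end{thm}

The same balance governs time. About $\sqrt n$ agents, each responsible for about $\sqrt n$ variables, can run through all assignments of a formula on $n$ variables.

\begin{thm}\label{thm:time}
Explicit $W$-NE verification can be decided in time $O(N^{\frac14\log N})$. Under SETH it cannot be decided in time $O(N^{(\frac14-\varepsilon)\log N})$ for any $\varepsilon>0$, and under ETH it cannot be decided in time $N^{o(\log N)}$. Both lower bounds hold for $W=\Omega$.
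\end{thm}

These theorems are proved in Sections~\ref{sec:proofspace} and~\ref{sec:prooftime}.

\subsection{Fewer Agents and Smaller Memories}\label{sec:multi}

The controller of the ring can also be placed in the global state. The transducers then store nothing but the tape, so the number of agents and the size of their memories can be varied independently. Section~\ref{sec:proofmulti} uses this to prove the following.

\begin{thm}\label{thm:multi}
Fix rationals $\alpha,\beta\in[0,1]$. Restricted to instances with $k\le\lceil\log N\rceil^\alpha$ and $\|S_i\|\le\lceil\log N\rceil^\beta$ for all $i$, explicit $W$-NE verification is NLOGSPACE-complete if $\alpha+\beta\le1$, and $\NSPACE(\log^{\alpha+\beta}N)$-complete otherwise.
\end{thm}

\subsection{Discussion}

Rajasekaran and Vardi observe that their PSPACE-hardness proof breaks down with logarithmically many agents, because each agent would have to remember too much of the tape \cite[Section 5.3]{RV26a}. We can now see that no other logspace reduction avoids this obstacle.

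\begin{cor}\label{cor:gap}
Explicit $W$-NE verification is not PSPACE-hard under logspace reductions. Under ETH, it is not in PTIME, and it is neither NP-hard nor coNP-hard under polynomial-time reductions.
\end{cor}

\begin{proof}
The class $\NSPACE(\log^2N)$ is closed under logspace reductions and is contained in $\DSPACE(\log^4N)\subsetneq\mathrm{PSPACE}$. The other claims follow from Theorem~\ref{thm:time}, since NP-hardness or coNP-hardness would give an $n^{O(\log n)}$ algorithm for 3-SAT.
\end{proof}

Turn-based verification is PSPACE-complete \cite[Theorem 5.3]{RV26a}. The concurrent explicit problem therefore reduces to it in logarithmic space, while no such reduction exists in the other direction. For verification, the model gap is an unconditional separation: with its smaller tables, the turn-based special case is strictly harder than the general concurrent problem.

\section{The Complexity of Realizability}\label{sec:real}

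\subsection{Upper Bound}

A strategy is \emph{state-based} if it is a function $V^+\to A_i$. Agents with such strategies may notice a deviation without knowing who caused it, so the PTIME algorithm of~\cite{RV26a} does not apply. The suspect game of Bouyer, Brenguier, Markey and Ummels~\cite{BBMU15} handles this by tracking the set of agents who could be responsible. In the explicit model there are at most $N$ sets of agents, where $N$ is again the input length. We can thus track both the suspects and the goals already met at polynomial cost. Section~\ref{sec:proofreal} gives the argument.

\begin{thm}\label{thm:real}
In the explicit model, $W$-NE realizability with state-based strategies is in PTIME.
\end{thm}

\subsection{Discussion}

This short consequence of the suspect game answers the question in \cite[Section 4.3]{RV26a}. Unless $\mathrm{PTIME}=\mathrm{NP}$, the NP-hardness result of~\cite{BBMU15} does not extend to the explicit model. There is no conflict with~\cite{BBMU15}, whose encoding lets action sets depend on the state and contain a single action.

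\section{Constructions and Proofs}\label{sec:proofs}

We now give the deferred proofs, in the order in which the results were stated.

\subsection{Configuration Width and the In-Place Algorithm}\label{sec:proofupper}

We begin with the two lemmas of Section~\ref{sec:upper}.

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Let $u_0,\dots,u_k$ be the widths of the $k+1$ fields, so that $B=\sum_hu_h$. A set $X$ has at least $2^{\|X\|-1}$ elements, and $|D|\ge2^k$. By~\eqref{eq:length} and the convexity of $u\mapsto u2^u$ on $[0,\infty)$,
\[
N\ \ge\ 2^{k-1}\sum_{h=0}^ku_h2^{u_h}\ \ge\ 2^{k-1}B\,2^{B/(k+1)}\ =\ \tfrac14B\,2^{(k+1)+B/(k+1)}\ \ge\ \tfrac14B\,2^{2\sqrt B}.
\]
The last step is the inequality of arithmetic and geometric means.

Put $\lambda=\log N$. If $B\le\lambda^2/16$, then $B\le f(N)$ for large $N$. Otherwise $\log B\ge2\log\lambda-4$, and taking logarithms above gives $2\sqrt B\le\lambda-2\log\lambda+6$. Squaring yields $B\le\frac14\lambda^2-\lambda\log\lambda+O(\lambda)$.
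\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
For a configuration $c=(v,s_0,\dots,s_{k-1})$ and a decision $d$, put
\[
O(c)=(O_h(s_h))_{h\in\Omega},\qquad
\step(c,d)=\bigl(\tau(v,d),\gamma^0(s_0,d),\dots,\gamma^{k-1}(s_{k-1},d)\bigr).
\]
Let $c_0$ be the initial configuration, and let $T_i$ be the set of configurations whose global state is in $G_i$. Against the fixed strategies of the others, every strategy of Agent $j$ produces a sequence of actions, and every sequence arises in this way. Hence the profile is a $W$-NE iff both of the following hold.
\begin{enumerate}
\item[(a)] For each $i\in W$, iterating $c\mapsto\step(c,O(c))$ from $c_0$ reaches $T_i$.
\item[(b)] For each $j\notin W$, the set $T_j$ is unreachable from $c_0$ along the edges $c\to\step(c,O(c)[j\mapsto a])$ with $a\in A_j$.
\end{enumerate}
These are $k$ searches in graphs with at most $2^B$ vertices and out-degree at most $N$, which gives the time bound.

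For the space bounds we keep one configuration on the main tape. A decision, a single field and a pointer into either tape each fit in $O(\log N)$ bits of scratch space. Once $d$ is stored, the new value of a field depends only on $d$ and its old value, so $\step$ can be applied in place. A violation of (b) is found by guessing $j$ and then the successive actions.

It remains to decide (a) deterministically for a fixed $i$. For $c\notin T_i$, call $\step(c,O(c))$ the \emph{parent} of $c$ and $O(c)$ its \emph{label}. The configurations from which the iteration reaches $T_i$ form a finite forest whose roots are the elements of $T_i$. We must decide whether $c_0$ is in this forest. The children of $(v',s_0',\dots,s_{k-1}')$ with label $d$ form the product set
\begin{equation}\label{eq:children}
\{v\notin G_i:\tau(v,d)=v'\}\times\prod_{h\in\Omega}\{s\in S_h:O_h(s)=d_h,\ \gamma^h(s,d)=s_h'\}.
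\end{equation}
Each factor depends only on $d$ and one field of the parent, and it can be scanned in scratch space. Order the children first by label and then lexicographically. The following operations work in place.
\begin{itemize}
\item \emph{Up.} Store the label $d$ of the current node in scratch space, and apply $\step(\cdot,d)$.
\item \emph{Down after $d$.} Without changing the main tape, find the least label greater than $d$ for which all factors of~\eqref{eq:children} are nonempty. If there is none, fail. Otherwise replace each field by the least element of its factor. We allow $d=-\infty$.
\item \emph{Across.} Store the label $d$ of the current node. The factor containing a given field is determined by that field and $d$, since one table lookup gives the corresponding field of the parent. Find the last field that is not the greatest element of its factor. If there is none, fail. Otherwise advance it within its factor, and reset all later fields to the least elements of theirs.
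\end{itemize}

These operations give a depth-first traversal with no stack. On entering a node, compare it with $c_0$ and try \emph{Down after $-\infty$}. If that fails, the node is finished. At a finished non-root node, try \emph{Across}. If that fails, go \emph{Up} and try \emph{Down after $d$} for the stored label $d$. If that also fails, the parent is finished. Each successful \emph{Down} or \emph{Across} enters a new node. Roots are recognized by their global state, and a finished root is replaced by the lexicographically next element of $T_i$.

Starting from the least element of $T_i$, if there is one, the traversal enters every node of the forest exactly once and halts. It therefore decides (a). When $W=\Omega$, condition (b) is vacuous and the whole algorithm is deterministic. Observation~\ref{obs:scratch} now gives the bound $B+O(\log N)$.
\end{proof}

\subsection{The Ring Construction and Completeness}\label{sec:proofring}

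Next we carry out the simulation described in Section~\ref{sec:lower}.

\begin{proof}[Proof of Lemma~\ref{lem:ring}]
\emph{The controller.} We first define an automaton $K$ that reads pairs of bits $(z,e)$. Its states are two sinks, $\acc$ and $\rej$, and all tuples $(u,q,h,g,y)$. Here $u\in\{0,\dots,p-1\}$ is a clock, $q\in Q$ is the state of $M$, $h\in\{0,\dots,n+1\}$ and $g\in\{0,\dots,p-1\}$ are the input and work head positions, and $y$ is a bit. The initial state is $(0,q_0,0,0,0)$, where $q_0$ is the initial state of $M$.

If $q$ is accepting or rejecting, $K$ moves to $\acc$ or $\rej$, respectively. Otherwise it increments $u$ modulo $p$ and does the following, according to the old value of $u$.
\begin{itemize}
\item If $u\ne g$, it sets $y:=z$ and keeps $q,h,g$.
\item If $u=g$, it applies $\delta$ to $q$, the input symbol at position $h$, the work bit $z$ and the choice bit $e$. It updates $q,h,g$ accordingly and sets $y$ to the bit written. If $h$ or $g$ would leave its range, it moves to $\rej$.
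\end{itemize}

\emph{The instance.} All action sets are $\{0,1\}$, and the transducers are as follows.
\begin{itemize}
\item Agent $0$ runs $K$ on $(z,e)=(d_r,d_{r+2})$. It outputs $y$, or $0$ in a sink.
\item Agent $i$, for $1\le i\le r$, has states $\{0,1\}^b$ and starts in $0^b$. In state $(\sigma_1,\dots,\sigma_b)$ it outputs $\sigma_1$ and moves to $(\sigma_2,\dots,\sigma_b,d_{i-1})$.
\item Agent $r+1$ runs a second copy of $K$ on the same inputs as Agent $0$. It outputs $1$ exactly in state $\acc$.
\item Agent $r+2$ has one state and outputs $0$.
\end{itemize}
The system has states $v_0$ and $\top$. It stays in $v_0$ until $d_{r+1}=1$, and then moves to the sink $\top$. In $I_\emptyset$, the goal of Agent $r+2$ is $\{\top\}$ and all other goals are empty. In $I_\Omega$, every goal is $\{\top\}$.

\emph{Correctness.} Let Agent $r+2$ play an arbitrary sequence $e_0,e_1,\dots$ while the others follow their transducers. Write $d_i(t)$ for the action of Agent $i$ in round $t\ge0$, and put $d_i(t)=0$ for $t<0$. For $1\le i\le r$ we have $d_i(t)=d_{i-1}(t-b)$, and so $d_r(t)=d_0(t-rb)$. Put $w_t=d_0(t+1)$. Then $w_t=0$ for $t<0$. For $t\ge0$, until a sink is entered, $w_t$ is the bit that $K$ stores in $y$ during round $t$. The bit $z$ that $K$ reads in round $t$ is
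\[
d_r(t)=d_0(t-rb)=w_{t-p}.
\]

Define the tape before round $t$ by placing $w_{t'}$ in cell $t'\bmod p$ for each $t'$ with $t-p\le t'<t$. Before round $0$ this tape is all $0$. In round $t$ the clock shows $u=t\bmod p$, the controller reads cell $u$, and that cell alone is replaced by $w_t$. If $u\ne g$, the tape and $(q,h,g)$ do not change. If $u=g$, they change by one step of $M$ with choice bit $e_t$.

Until a sink is entered, the case $u=g$ occurs at least once in every $p$ rounds. Each step of $M$ consumes a fresh bit $e_t$, so every run of $M$ is simulated, for as long as it stays within $p$ cells, by some sequence. Thus some sequence leads to $\top$ iff $M$ has an accepting run within $p$ cells. In $I_\emptyset$ only Agent $r+2$ has a nonempty goal, which proves (1). The instance $I_\Omega$ is a yes-instance iff the all-zero sequence leads to $\top$, which proves (2).

\emph{Size.} The controller has $2+2|Q|(n+2)p^2=\Theta(m)$ states, and $|D|=2^{r+3}$. The length now follows from~\eqref{eq:length}. A table row is named by $O(r+b+\log(n|Q|))$ bits. Its entry is computed by arithmetic on these bits and lookups in $x$ and $\delta$. This proves (3).
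\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Membership is Theorem~\ref{thm:upper}. Let $L\in\NSPACE(\log^2n)$. By closure under complement, there are an integer $\mu\ge1$ and a binary machine $M$ that accepts the complement of $L$ using $\mu\lceil\log n\rceil^2$ cells on inputs of length $n\ge2$. Put $r=\lceil\log n\rceil$ and $b=\mu r$. By Lemma~\ref{lem:ring}, $I_\emptyset(M,x,r,b)$ is computable in logarithmic space and is a yes-instance iff $x\in L$. Shorter inputs are mapped to fixed instances.

For $L\in\DSPACE(\log^2n)$, take a deterministic binary machine for $L$ itself and use $I_\Omega(M,x,r,b)$.
\end{proof}

\subsection{The Exact Space Bound}\label{sec:proofspace}

This is the first of the two results of Section~\ref{sec:exact}. Here it matters that the constants in Lemma~\ref{lem:ring} do not depend on the simulated machine.

\begin{proof}[Proof of Theorem~\ref{thm:space}]
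The upper bounds follow from Lemmas~\ref{lem:size} and~\ref{lem:alg}. For the lower bounds, fix a decidable language $L\notin\NSPACE(n)$, which exists by Savitch's theorem and the space hierarchy theorem. Fix also a deterministic Turing machine $T$ that decides $L$.

Suppose that a binary machine $\mathcal A$ contradicts the lower bound in (1) or (2), where $\kappa$ will be chosen independently of $\mathcal A$. Write $I$ for $I_\emptyset$ in the first case and for $I_\Omega$ in the second. Then $\mathcal A$ accepts $I(M',\xi,r,b)$ iff $M'$ has an accepting run on $\xi$ within $rb+1$ cells, provided in the second case that $M'$ is deterministic.

\emph{A machine that pads its input.} Let $\langle M',x\rangle$ be a self-delimiting encoding, of linear length, of the transition table of a binary machine $M'$ together with a string $x$. Define a machine $M$ that acts as follows on an input $\xi=\langle M',x\rangle1^j$ of length $n$, with $r=\lceil\sqrt{n+1}\,\rceil$.
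\begin{enumerate}
\item Run $T$ on $x$ for $r$ steps. If it halts, give its answer.
\item Otherwise run $\mathcal A$ on $I(M',\xi1,r,r)$, where $\xi1$ is $\xi$ with one more $1$ appended.
\end{enumerate}
The main tape of $M$ serves as the work tape of $\mathcal A$, and the control of $\mathcal A$ is part of the control of $M$. The instance is never written out. Instead, $M$ stores the position of the input head of $\mathcal A$ and recomputes the scanned symbol when it is needed.

\emph{Its space.} The machine $M'$ has at most $n$ states, so the quantity $m$ in Lemma~\ref{lem:ring} is $r^{O(1)}$. The instance therefore has length $N=\Theta(r^24^r)$, with absolute constants. For $\lambda=\log N$ this gives $\lambda=2r+2\log r+O(1)$, and hence $\lambda-2\log\lambda=2r+O(1)$. Since $r^2\le n+2r$, there is an absolute constant $\kappa_1$ with
\[
f(N)=\tfrac14(\lambda-2\log\lambda)^2-\log^2\lambda\ \le\ r^2+O(r)\ \le\ n+\kappa_1r.
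\]
Step 1 and the recomputation of input symbols take $O(r)$ scratch space, by procedures that do not depend on $\mathcal A$. By Observation~\ref{obs:scratch}, we may take $M$ to be a binary machine that uses at most $\kappa_2r$ cells more than $\mathcal A$, where $\kappa_2$ is independent of $\mathcal A$. It is deterministic if $\mathcal A$ is.

Choose $\kappa\ge\kappa_1+\kappa_2$, large enough for the upper bounds as well. Since $\lambda\ge r$, on all sufficiently long inputs of the above form $M$ uses at most
\begin{equation}\label{eq:self}
f(N)-\kappa\lambda+\kappa_2r\ \le\ n
\end{equation}
cells.

\emph{The contradiction.} Let $x$ be sufficiently long, and put $\xi_j=\langle M,x\rangle1^j$. Since $T$ halts on $x$, there is a least $J$ for which Step 1 gives an answer on $\xi_J$. Thus $M$ accepts $\xi_J$ iff $x\in L$.

For $j<J$, the machine $M$ accepts $\xi_j$ iff $\mathcal A$ accepts $I(M,\xi_{j+1},r,r)$. This holds iff $M$ has an accepting run on $\xi_{j+1}$ within $r^2+1$ cells. Now $r^2+1\ge|\xi_{j+1}|$, so by~\eqref{eq:self} every run on $\xi_{j+1}$ respects this bound. Hence $M$ accepts $\xi_j$ iff it accepts $\xi_{j+1}$.

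It follows that $M$ accepts $\xi_0$ iff $x\in L$. On $\xi_0$ it uses at most $|\xi_0|=O(|x|)$ cells, so $L\in\NSPACE(n)$, contrary to the choice of $L$. We have run $\mathcal A$ only on instances with two global states and two actions per agent, so the lower bounds hold for that class.
\end{proof}

\subsection{The Exact Time Bound}\label{sec:prooftime}

For the second result of Section~\ref{sec:exact} we reduce directly from satisfiability.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Lemmas~\ref{lem:size} and~\ref{lem:alg} give time $N^{\frac14\log N-\log\log N+O(1)}$, which is $O(N^{\frac14\log N})$.

Fix $q$, and let $\varphi$ be a $q$-CNF formula with $n\ge2$ variables and distinct clauses $\varphi_0,\dots,\varphi_{m-1}$. Then $m$ is polynomial in $n$. Put $b=\lceil\sqrt n\,\rceil$ and $k=b-1$. After adding dummy variables, split the variables into blocks $0,\dots,k$ of size $b$. We identify an assignment to block $i$ with a number $a_i\in\{0,\dots,2^b-1\}$.

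There are $k$ agents, each with actions $\{0,1\}$. Time is divided into phases of $m+1$ rounds, and the system and all transducers keep the current round number $t\in\{0,\dots,m\}$. Agent $i$ also stores $a_i$, while the system stores $a_k$ and a flag. Initially all $a_i$ are $0$ and the flag is true. The system has one further state, a sink $\top$, which is the goal of every agent.
\begin{itemize}
\item In round $t<m$, Agent $i$ plays $1$ iff $a_i$ satisfies a literal of $\varphi_t$. The system sets its flag to false if all agents play $0$ and $a_k$ satisfies no literal of $\varphi_t$.
\item In round $m$, Agent $i$ plays $1$ iff $a_i=2^b-1$. It increments $a_i$ modulo $2^b$ iff all Agents $h<i$ play $1$. If the flag is true, the system moves to $\top$. Otherwise it resets the flag to true, and it increments $a_k$ modulo $2^b$ iff all agents play $1$.
\end{itemize}
The digits $(a_0,\dots,a_k)$ form a counter in base $2^b$ that advances once per phase. In round $m$ the flag is true iff the current assignment satisfies $\varphi$. Thus the profile is an $\Omega$-NE iff $\varphi$ is satisfiable.

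By~\eqref{eq:length}, $N\le2^{k+b}n^{O(1)}$, so $\log N\le2\sqrt n+O(\log n)$. The instance can be built in time $2^{O(\sqrt n)}$. For $0<\varepsilon<\frac14$, an algorithm with running time $O(N^{(\frac14-\varepsilon)\log N})$ would therefore solve $q$-SAT in time
\[
2^{(1-4\varepsilon)n+O(\sqrt n\log n)}=O\bigl(2^{(1-2\varepsilon)n}\bigr)
\]
for every $q$, contradicting SETH. Likewise, time $N^{o(\log N)}$ would solve 3-SAT in time $2^{o(n)}$, contradicting ETH.
\end{proof}

\subsection{Bounded Agents and Memories}\label{sec:proofmulti}

We now modify the ring as announced in Section~\ref{sec:multi}.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The restrictions can be checked in logarithmic space, and they imply $B=O(\log N+\log^{\alpha+\beta}N)$. Lemma~\ref{lem:alg} and closure under complement give the upper bounds.

A directed graph with two outgoing edges at each vertex is a system with one agent. Give this agent a one-state transducer. The profile is an $\emptyset$-NE iff the goal is unreachable. This is NLOGSPACE-hard, and the instance satisfies the restrictions for all $\alpha,\beta$.

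Now let $\alpha+\beta>1$, so that both are positive, and let $L\in\NSPACE(\log^{\alpha+\beta}n)$. For $n\ge2$ put $\ell=\lceil\log n\rceil$. Choose an integer $\mu\ge1$ and a binary machine $M$ that accepts the complement of $L$ using $\mu\ell^{\alpha+\beta}$ cells. Put $r=\lceil\ell^\alpha\rceil$ and $b=\mu\lceil\ell^\beta\rceil$, and let $K$ be the controller from Section~\ref{sec:proofring} for $M,x,r,b$.

The global states are the states of $K$, and the agents are $0,\dots,r$. Agent $0$ has actions $(y',e)\in\{0,1\}^2$ and a one-state transducer. Agents $1,\dots,r$ are as before, with Agent $1$ reading the component $y'$. From a non-sink state, the system moves to $\rej$ if $y'$ differs from the stored bit $y$. Otherwise it follows $K$ on $(d_r,e)$. Set $G_0=\{\acc\}$, leave the other goals empty, and take $W=\emptyset$.

To reach $\acc$, Agent $0$ must report the stored bit in every earlier round. When it does so, the controller and the delaying agents evolve exactly as in Lemma~\ref{lem:ring}. Hence Agent $0$ can meet its goal iff $M$ accepts $x$, and the profile is an $\emptyset$-NE iff $x\in L$.

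Finally, add $n^\nu$ unreachable sink states, so that $\log N\ge\nu\log n$. For a large enough integer constant $\nu$ we have $r+1\le\lceil\log N\rceil^\alpha$ and $b\le\lceil\log N\rceil^\beta$. Since $r,b=O(\log n)$, the reduction runs in logarithmic space.
\end{proof}

\subsection{State-Based Realizability}\label{sec:proofreal}

It remains to prove the result of Section~\ref{sec:real}. We include the part of the suspect construction of~\cite{BBMU15} that we need.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Put $\Lambda=\Omega\setminus W$ and
\[
\Susp(v,d,v')=\{j\in\Omega:\tau(v,d[j\mapsto a])=v'\text{ for some }a\in A_j\}.
\]
Consider a game between Eve and Adam on positions $(v,U)$ with $U\subseteq\Lambda$, starting at $(v_0,\Lambda)$. Eve chooses $d\in D$, Adam chooses $v'\in V$, and play moves to $(v',U\cap\Susp(v,d,v'))$. Eve loses if play visits a position $(v,U)$ with $v\in G_j$ for some $j\in U$. There are at most $|V|2^k\le N$ positions, so her winning region $Z$ is computable in polynomial time by the usual fixed-point iteration for safety games.

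A state-based profile is a function $V^+\to D$, which is the same as a strategy for Eve. By induction on the length of a history, $U$ is the set of agents in $\Lambda$ who can produce that history by deviating alone. Thus a profile is a $W$-NE iff it wins for Eve and its primary trace meets $G_i$ for every $i\in W$.

Let $H$ be the graph on $\{v:(v,\Lambda)\in Z\}$ with an edge $v\to\tau(v,d)$ whenever $(v',\Lambda\cap\Susp(v,d,v'))\in Z$ for all $v'\in V$. Since $\Susp(v,d,\tau(v,d))=\Omega$, these edges stay inside $H$. Every vertex of $H$ has an outgoing edge, because Eve wins from it. We claim that a $W$-NE exists iff $v_0$ is in $H$ and some finite path in $H$ from $v_0$ meets every $G_i$ with $i\in W$.

Every position reachable under a winning strategy lies in $Z$. The primary trace of a $W$-NE is therefore a path in $H$, and a finite prefix meets the required goals. Conversely, extend a suitable finite path to an infinite one in $H$. Eve plays decisions that witness its edges for as long as Adam follows it. At his first departure the new position lies in $Z$, and she switches to a winning strategy from there. This strategy wins, and its primary trace is the chosen path.

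The condition in the claim is a reachability query in the product of $H$ with the subsets of $W$, which record the goals met so far. This product has at most $|V|2^k\le N$ vertices.
\end{proof}

\section{Conclusion and Future Work}

With Theorem~\ref{thm:complete}, all four problems studied in~\cite{RV26a} have matching upper and lower bounds in their own models. In the explicit model, the tables leave room for only about $\frac14\log^2N$ bits of joint memory, and a ring of agents can put essentially all of them to use. The comparison with circuits is now unconditional for verification as well as for realizability, since $\NSPACE(\log^2N)\subsetneq\mathrm{PSPACE}$.

Two questions seem natural. First, Theorem~\ref{thm:space} determines the nondeterministic space needed to refute an equilibrium. Our procedure for certifying one goes through complementation and loses a constant factor, and we do not know whether this loss is necessary. Second, we have treated only deterministic systems and strategies. The count in Lemma~\ref{lem:size} does not depend on determinism, so it may also be a starting point for exact bounds in fully tabulated versions of the probabilistic systems of~\cite{RV26b}.

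\end{document}
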